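# A SHARP BOUND FOR THE HÁJEK PROJECTION OF HAZARD ESTIMATORS FROM RANDOMLY CENSORED DATA

Claude

*Autonomous unpublished manuscript*

For randomly censored data from a continuous distribution, the Hájek projection of a kernel hazard estimate is shown to carry at least a fixed fraction, about 0.732, of the variance. The bound holds at every sample size and for every nonrandom, square integrable weighting of the empirical hazards, and its constant is best possible. Sharp bounds are also obtained for the higher Hoeffding components and for the bias of the jackknife variance estimate. A necessary and sufficient condition is given for the fraction to tend to one.

*AMS subject classification.* 62G05, 62N02, 60E15.

*Key words and phrases.* Nelson–Aalen estimator, Hoeffding decomposition, variance inequality, jackknife.

**1. Introduction.** Estimates of a hazard function weight each failure by the reciprocal of the number at risk. They are therefore not sums of independent terms, and their analysis usually begins by replacing them with such sums. Let the lifetimes $T_i$ and the censoring times $C_i$, $1\le i\le n$, form two independent i.i.d. samples. The data are $Y_i=(X_i,\delta_i)$, where $X_i=\min(T_i,C_i)$ and $\delta_i=I_{[T_i\le C_i]}$. Let $N_i=\#\{j:X_j\ge X_i\}$, and consider

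$$W=\sum_{i=1}^n \xi_i/N_i,\qquad \xi_i=\phi(Y_i).$$

We assume throughout that $n\ge2$, that the cdf $F$ of $X_i$ is continuous, and that $\phi$ is a nonrandom function with $E\xi_i^2<\infty$. The choice $\xi_i=\delta_iK_h(x-X_i)$, where $K_h(t)=h^{-1}K(t/h)$, gives the kernel estimate of the hazard at $x$. The choice $\xi_i=\delta_iI_{[X_i\le x]}$ gives the Nelson–Aalen estimate.

Tanner and Wong (1983), referred to below as TW, studied the kernel estimate through its Hájek (1968) projection

$$\hat W=\sum_{i=1}^nE(W\mid Y_i)-(n-1)EW.$$

They allowed kernels of unbounded support, so that the last few observations, whose risk sets are small and highly variable, enter the estimate. For fixed $x$, $h\to0$ and $nh\to\infty$, they obtained $\operatorname{Var}\hat W/\operatorname{Var}W\to1$ under a compatibility condition between the tails of the kernel and those of the distributions.

We ask how much of the variance the projection can miss when all these conditions are dropped. The answer is

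$$\operatorname{Var}W\le\kappa\operatorname{Var}\hat W,\qquad \kappa=\sup_{u>0}\frac{ue^{-u}}{(1-e^{-u})^2}\sum_{k\ge1}\frac{u^k}{k\,k!}\approx1.366,$$

and no smaller constant will do. The extreme case is a narrow kernel placed where about three items are expected to remain at risk. Section 2 gives the variances of all Hoeffding components of $W$. Section 3 compares each of them with the projection, and Section 4 finds the resulting constants. Section 5 determines when the projection is asymptotically exact.

The exact variance of the kernel estimate was found by Watson and Leadbetter (1964) without censoring, and by TW with censoring. Later linearizations are large sample results. Diehl and Stute (1988) and Lo, Mack and Wang (1989) work where $1-F$ is bounded away from zero, and Csörgő (1996) approximates the empirical cumulative hazard up to large order statistics. Stute (1995, 1996) and Akritas (2000) treat Kaplan–Meier integrals on the whole line, for a fixed integrand satisfying moment conditions. Projections and orthogonal expansions of linear functions of order statistics appear in Stigler (1969) and Putter and van Zwet (1998). Wager and Athey (2018) bound the same variance ratio from below for regression trees, by a quantity that tends to zero logarithmically. Juergens (2025) studies the jackknife for generalized U-statistics dominated by their projections. We know of no earlier positive lower bound on this ratio for hazard estimates that is uniform in the weight, the distributions and the sample size. For Kaplan–Meier integrals no such bound exists; see the remarks in Section 4.

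**2. Variances of the orthogonal components.** Write $W=EW+\sum_AW_A$ for the decomposition of Hoeffding (1948) and Efron and Stein (1981). Here $A$ runs over the nonempty subsets of $\{1,\dots,n\}$. The term $W_A$ depends only on $(Y_i)_{i\in A}$ and integrates to zero in each of these variables, and these properties determine it. Put $\sigma_r^2=\sum_{|A|=r}EW_A^2$. Then

$$\operatorname{Var}\hat W=\sigma_1^2,\qquad \operatorname{Var}W=\sum_{r=1}^n\sigma_r^2.$$

The variables $V_i=1-F(X_i)$ are uniform on $(0,1)$, and $N_i=\#\{j:V_j\le V_i\}$ almost surely. For a generic pair $(V,\xi)$ let

$$g(s)=E(\xi\mid V=s),\qquad \omega(s)=\operatorname{Var}(\xi\mid V=s).$$

For $1\le r\le n$ define

$$a_r(s)=\int_0^1v^{r-1}(1-sv)^{n-r}\,dv,\qquad \rho_r(s)=\binom{n-1}{r-1}[s(1-s)]^{r-1}\frac{a_r^2(s)}{a_1^2(s)},$$

$$c_r(s)=(1-s)^ra_r(s),\qquad g_r(s)=-\frac1{c_r(s)}\int_s^1g(t)c_r'(t)\,dt.$$

Since $c_r$ decreases to $c_r(1)=0$, the value $g_r(s)$ is an average of $g$ over $(s,1)$, that is, over earlier times. The map $g\mapsto g-g_r$ is a weighted, time-reversed form of an operator of Efron and Johnstone (1990). We also write $\theta=s/(1-s)$.

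LEMMA 1. *For $1\le r\le n$,*

$$\sigma_r^2=n\int_0^1\rho_ra_1^2\,[\omega+(g-g_r)^2]\,ds=nE\big[\rho_r(V)a_1^2(V)\{\xi-g_r(V)\}^2\big].$$

PROOF. Let $\eta_A(s)=\prod_{j\in A}(I_{[V_j\le s]}-s)$. If $B$ counts the indices $j$ with $V_j\le s$ in a given set of size $m$, then

$$(1-v)^B=\sum_A(-v)^{|A|}(1-sv)^{m-|A|}\eta_A(s),\tag{1}$$

the sum being over all subsets of that set. Put $\varepsilon_i=\xi_i-g(V_i)$, and split $W$ into $W'=\sum g(V_i)/N_i$ and $W''=\sum\varepsilon_i/N_i$.

Apply (1) to the indices other than $i$, with $s=V_i$, and integrate over $0<v<1$. This expands $1/N_i$ and shows that, for $|A|=r$,

$$W''_A=(-1)^{r-1}\sum_{i\in A}\varepsilon_i\,a_r(V_i)\,\eta_{A\setminus\{i\}}(V_i).$$

The summands are orthogonal to each other and to all square integrable functions of $V_1,\dots,V_n$. Hence the contributions of $W'$ and $W''$ to $\sigma_r^2$ add, and the second is $n\int\rho_ra_1^2\omega\,ds$.

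To treat $W'$, suppose first that $g$ is smooth with compact support in $(0,1)$. Let $B(s)=\#\{j:V_j\le s\}$ and

$$L(k)=\sum_{j=1}^kj^{-1}=\int_0^1v^{-1}[1-(1-v)^k]\,dv.$$

Then $W'=-\int L(B(s))g'(s)\,ds$, and (1) with $m=n$ gives $W'_A=(-1)^r\int g'a_r\eta_A\,ds$. For $s\le t$,

$$E\eta_A(s)\eta_A(t)=(1-s)^r(1-t)^r\theta^r(s).$$

The contribution of $W'$ is therefore

$$\binom nr\int_0^1G_r^2\,d(\theta^r),\qquad\text{where}\quad G_r(s)=\int_s^1c_rg'\,dt=c_r(s)[g_r(s)-g(s)].\tag{2}$$

This is the asserted expression, because $\binom nrc_r^2\,d(\theta^r)=n\rho_ra_1^2\,ds$.

Finally, $a_r$ is a polynomial that is positive on $[0,1]$, so

$$|g_r(s)|\le C_{n,r}(1-s)^{-1}\int_s^1|g|\,dt.\tag{3}$$

By Hardy's inequality, $g\mapsto g_r$ is bounded on $L^2(0,1)$. Also $\|W'\|_2\le n\|g\|_2$. The formula thus extends by continuity to every $g\in L^2$. □

**3. Comparison with the projection.** By Lemma 1, and since $\rho_1=1$, the measure

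$$\nu(ds)=na_1^2\,[\omega+(g-g_1)^2]\,ds$$

has total mass $\operatorname{Var}\hat W$. It records where the variance of the projection arises. The other components cannot yet be compared with $\nu$, because each has its own centering $g_r$. We shall show that replacing $g_r$ by $g_1$ can only increase the integral in Lemma 1. This rests on a property of binomial tails.

LEMMA 2. *Let $2\le r\le n$, and regard $\beta=c_1/c_r$ as a function of $\tau=\theta^r\in(0,\infty)$. Then $\beta'>0$ and $\beta''<0$.*

PROOF. A positive, strictly concave, smooth function on $(0,\infty)$ has a positive derivative, so only $\beta''<0$ needs proof. Let $B$ be Binomial$(n,s)$. For $1\le j\le n$ put

$$P_j=P(B\ge j),\qquad q_j=P(B=j\mid B\ge j),\qquad e_j=E(B-j\mid B\ge j).$$

Let $D=\theta\,d/d\theta=s(1-s)\,d/ds$, and set

$$x_j=D\log P_j,\qquad y_j=s+e_j,\qquad w=(n+1)s(1-s).$$

Within this proof $x$ and $y$ stand for $x_r$ and $y_r$. There are four steps.

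(i) *The following identities hold:*

$$x_j=j(1-s)q_j,\qquad y_j=x_j+(n+1)s-j,\qquad Dx_j=-x_jy_j,$$

$$Dy_j=w-x_jy_j=s(1-s)+\operatorname{Var}(B\mid B\ge j).$$

The first follows by differentiating

$$P_j=j\binom nj\int_0^st^{j-1}(1-t)^{n-j}\,dt=j\binom nj s^ja_j(s).\tag{4}$$

From $P_j=(1+\theta)^{-n}\sum_{i\ge j}\binom ni\theta^i$ we get $x_j=E(B\mid B\ge j)-ns$, which is the second identity. The same expression gives $De_j=\operatorname{Var}(B\mid B\ge j)$. Logarithmic differentiation of the first identity yields $D\log x_j=j-(n+1)s-x_j=-y_j$. The two formulae for $Dy_j$ follow.

(ii) *We have $x(1+y)<r$, $\;w<y(1+x+y)$ and $w<r+y-x$.*

The binomial probabilities are log-concave, so $q_j$ is nondecreasing in $j$. Consequently $e_j$ is nonincreasing, and $1+e_r\le\sum_{i\ge0}(1-q_r)^i=1/q_r$. Thus

$$x(1+y)=r(1-s)q_r(1+e_r+s)\le r(1-s)(1+s)<r.$$

Let $U$ have the law of $B-r$ given $B\ge r$. Then

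$$\tfrac12EU(U-1)=\sum_{i=1}^{n-r}P(U\ge i)\,e_{r+i}\le e_r^2,$$

so $\operatorname{Var}U\le e_r+e_r^2$. By (i), $w=xy+s(1-s)+\operatorname{Var}U<xy+y+y^2$. The last inequality holds because $r+y-x=(n+1)s$.

(iii) *Put $p=x-x_1$ and $k=r-1-p=y_1-y$. Then $-\beta''$ has the sign of*

$$\Gamma=k(1+x)-py,$$

*and $\Gamma>0$ for small $s$.*

By (4), $\beta$ is a constant multiple of $\theta^{r-1}P_1/P_r$. Hence $D\log\beta=k$, and by (i), $Dk=xy-x_1y_1=py-kx_1$. Since $D=r\tau\,d/d\tau$,

$$r^2\tau^2\beta''/\beta=Dk+k^2-rk=Dk-k(1+p)=-\Gamma.\tag{5}$$

As $s\to0$ we have $x_j=j+O(s)$ and $y_j=(n+1)s/(j+1)+O(s^2)$. Therefore

$$\Gamma=\frac{(n+1)(r-1)^2}{2(r+1)}\,s+O(s^2).$$

(iv) *At any zero of $\Gamma$ in $(0,1)$, $D\Gamma>0$.*

At such a point $k=by$ and $p=b(1+x)$, where $b=(r-1)/(1+x+y)>0$. By (5), $Dk=k(1+p)$ there. Substituting in $D\Gamma=(1+x+y)Dk-kxy-p(w-xy)$ gives $D\Gamma=bQ$, where

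$$Q=(1-x)y^2+(1+x)[(r+x)y-w].$$

If $x\le1\le y$, the third inequality in (ii) gives

$$(r+x)y-w>(r+x-1)y-r+x\ge2x-1.$$

Then $Q>(1-x)+(1+x)(2x-1)=2x^2>0$.

In the remaining cases we use the second inequality in (ii), which gives

$$Q>y[(r-1)(1+x)-2xy].$$

The bracket is nonnegative if $x\le1$ and $y<1$. If $x>1$, the first inequality in (ii) shows that the bracket exceeds

$$(r-1)(1+x)-2(r-x)=(r+1)(x-1)>0.$$

This proves (iv). By (iii), if $\Gamma$ had a zero in $(0,1)$ it would have a first one, and there $D\Gamma\le0$. Hence $\Gamma>0$ throughout. □

THEOREM 1. *Let $F$ be continuous and $E\xi^2<\infty$.*

a) *For $1\le r\le n$,*

$$\sigma_r^2\le\int\rho_r\,d\nu,$$

*with equality for $r=1$. In particular $\sigma_r^2\le(\max\rho_r)\operatorname{Var}\hat W$.*

b) *Fix $n$ and $s\in(0,1)$. Let $T_i$ and $C_i$ be standard exponential, and choose $x$ with $1-F(x)=s$. Let $K$ be a bounded probability density with $K(t)=o(|t|^{-1})$ as $|t|\to\infty$. Then the kernel estimate at $x$ satisfies $\sigma_r^2/\sigma_1^2\to\rho_r(s)$ for every $r$ as $h\to0$. Thus the constant $\max\rho_r$ is best possible.*

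PROOF. For part (a), let $r\ge2$. The terms involving $\omega$ agree on the two sides. By the continuity established in Lemma 1, we may take $g$ smooth with compact support in $(0,1)$. Since $G_1/\beta=c_r(g_1-g)$, formula (2) reduces the claim to

$$\int_0^\infty G_r^2\,d\tau\le\int_0^\infty(G_1/\beta)^2\,d\tau.\tag{6}$$

We use an identity of Picone's type, as in Sturm comparison theory. Let primes denote derivatives in $\tau$, and put $J=G_1-\beta G_r$. From $G_1'=\beta G_r'$ we get $J'=-\beta'G_r$. Hence

$$\Big(\frac{G_1}\beta\Big)^2-G_r^2=\frac{2G_rJ}\beta+\frac{J^2}{\beta^2}=-\Big(\frac{J^2}{\beta\beta'}\Big)'-\frac{\beta''J^2}{\beta(\beta')^2}.$$

As $J$ vanishes for large $\tau$, the integral of this expression over $(\tau_0,\infty)$ equals

$$\frac{J^2(\tau_0)}{\beta(\tau_0)\beta'(\tau_0)}-\int_{\tau_0}^\infty\frac{\beta''J^2}{\beta(\beta')^2}\,d\tau.$$

This is nonnegative by Lemma 2. Letting $\tau_0\to0$ proves (6).

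In part (b), $E|\xi|\le1$ and $E\xi^2\to\infty$, while $\xi\to0$ uniformly for $V$ outside any neighborhood of $s$. By (3), the functions $g_r$ stay uniformly bounded as $h\to0$. Lemma 1 then gives

$$\sigma_r^2=nE\xi^2\,[\rho_r(s)a_1^2(s)+o(1)],$$

and the result follows. □

**4. Best constants.** Theorem 1 turns extremal problems over all weights and distributions into problems in the single variable $s$. We apply it to the variance and to the jackknife.

Given $n+1$ observations, let $W^{(i)}$ be the statistic computed, with the same $\phi$, after deleting the $i$th. Let $\bar W$ be the average of the $W^{(i)}$, and put

$$S=\sum_{i=1}^{n+1}(W^{(i)}-\bar W)^2.$$

Efron and Stein (1981) showed that $ES=\sum r\sigma_r^2$ for any square integrable symmetric statistic, so that $S$ is biased upwards as an estimate of $\operatorname{Var}W$.

Let $B$ be Binomial$(n-1,s)$ and $Z$ be Poisson$(u)$, and define

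$$\kappa_n=\max_{0\le s\le1}\frac{E(1+B)^{-2}}{[E(1+B)^{-1}]^2},\qquad \kappa=\sup_{u>0}\frac{E(1+Z)^{-2}}{[E(1+Z)^{-1}]^2},$$

$$\gamma=1+\sup_{u>0}\frac{E[Z^{-1}(1+Z)^{-2};\,Z\ge1]}{E(1+Z)^{-2}}.$$

This $\kappa$ is the constant of Section 1, and plainly $\gamma\le2$. Numerical maximization gives $\kappa\approx1.366$, near $u=3.0$, and $\gamma\approx1.424$, near $u=3.6$. The proofs do not use these decimals.

THEOREM 2. *Let $F$ be continuous and $E\xi^2<\infty$.*

a) *$\operatorname{Var}W\le\kappa_n\operatorname{Var}\hat W$, and $\kappa_n$ is best possible for each $n$. Moreover $\kappa_n\le\kappa$ and $\kappa_n\to\kappa$.*

b) *$ES\le\gamma\operatorname{Var}W$, and no smaller constant serves for all $n$.*

c) *$\sum_r2^{r-1}\sigma_r^2\le8\operatorname{Var}\hat W$. If the base $2$ is increased, no constant in place of $8$ serves for all $n$.*

*The three optimality statements hold already within the class of kernel estimates.*

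PROOF. By the binomial theorem,

$$a_1^2\sum_rz^{r-1}\rho_r=\int_0^1\!\!\int_0^1[(1-sv)(1-st)+zs(1-s)vt]^{n-1}\,dv\,dt.\tag{7}$$

At $z=1$ the bracket is $1-s(v+t-vt)$. Put

$$f(v)=(1-sv)^{n-1},\qquad \ell(v)=-\log(1-v),\qquad \psi(v)=2-v-2v/\ell(v).$$

Take $v+t-vt$ as a new variable, both in (7) and in its derivative with respect to $z$, at $z=1$. With all integrals over $(0,1)$, we obtain

$$a_1=\int f,\qquad a_1^2\sum\rho_r=\int\ell f,\qquad a_1^2\sum(r-1)\rho_r=(n-1)s\int\frac{1-s}{1-sv}\,\psi\ell f\,dv.\tag{8}$$

For part (a), note that $f(v)=E(1-v)^B$. Hence $\int f=E(1+B)^{-1}$ and $\int\ell f=E(1+B)^{-2}$, so $\kappa_n=\max_s\sum\rho_r(s)$. Theorem 1 now gives the inequality and its sharpness.

Given $s>0$, choose $u>0$ with $\int e^{-uv}dv=\int f$. The function $\log f(v)+uv$ is strictly concave and vanishes at zero. So $f-e^{-uv}$ changes sign once, from positive to negative, at some $v_0\in(0,1)$. Since $\ell$ increases,

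$$\int\ell\,(f-e^{-uv})\,dv=\int[\ell-\ell(v_0)](f-e^{-uv})\,dv\le0.$$

As $e^{-uv}=E(1-v)^Z$, this proves $\kappa_n\le\kappa$. Taking $s=u/(n-1)$ with $u$ fixed shows that $\liminf\kappa_n\ge\kappa$.

For part (b), write $\psi(v)=2-v-2\int_0^1(1-v)^t\,dt$. Then $\psi(0)=0$ and

$$\psi'(v)=-1+2\int_0^1t(1-v)^{t-1}\,dt\ge0.$$

Now let $u=(n-1)s$, so that $e^{uv}f(v)$ decreases in $v$. By (8) and Chebyshev's inequality for oppositely ordered functions,

$$\frac{\sum(r-1)\rho_r}{\sum\rho_r}\le u\,\frac{\int\psi\ell f}{\int\ell f}\le u\,\frac{\int\psi\ell e^{-uv}\,dv}{\int\ell e^{-uv}\,dv}.\tag{9}$$

Undoing the change of variable, we find

$$u\int\psi\ell e^{-uv}\,dv=uE\{(Z+1)^{-2}(Z+2)^{-2}\}=E[Z^{-1}(1+Z)^{-2};\,Z\ge1].$$

So the right side of (9) is at most $\gamma-1$. Since $r-\gamma\ge0$ for $r\ge2$, and Theorem 1(a) is an equality for $r=1$,

$$ES-\gamma\operatorname{Var}W=\sum(r-\gamma)\sigma_r^2\le\int\sum(r-\gamma)\rho_r\,d\nu\le0.$$

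Both inequalities in (9) become equalities in the limit $n\to\infty$ with $u$ fixed. Sharpness then follows from Theorem 1(b).

For part (c), the bracket in (7) at $z=2$ lies between $0$ and $1-s(v+t-2vt)$. The quantity $v+t-2vt$ lies in $[0,1]$ and is no smaller than either of $\min(v,1-v)$ and $\min(t,1-t)$. Hence the set on which it is at most $\alpha$ has area at most $4\alpha^2$. On the other hand,

$$a_1^2\ge\iint_{v+t\le1}[1-s(v+t)]^{n-1}\,dv\,dt,$$

and the set $\{v+t\le\alpha\}$ has area $\alpha^2/2$ for $\alpha\le1$. Comparing level sets gives $\sum2^{r-1}\rho_r\le8$, and Theorem 1(a) applies.

If $z>2$, take $s=u/n$. Then (7) tends to $\iint e^{-u(v+t-zvt)}\,dv\,dt$. This is unbounded in $u$, because $v+t-zvt<0$ near $(1,1)$. Since $a_1\le1$, Theorem 1(b) completes the proof. □

REMARKS.

(i) Tilting the law of $Y_i$ by a bounded score $\zeta$ changes $EW$ at the rate $\operatorname{Cov}(W,\sum\zeta(Y_i))$. So $\operatorname{Var}\hat W$ is the nonparametric Cramér–Rao bound for unbiased estimation of $EW$. Part (a) says that the efficiency of $W$ relative to this bound is never below $1/\kappa\approx0.732$.

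(ii) Since $W$ is linear in $\phi$, part (a) also holds for covariance matrices, in the positive semidefinite order. It thus covers estimates at several points or bandwidths jointly. Kernels that change sign are included.

(iii) Continuity cannot simply be omitted. Let $n=2$, with no censoring and two equally likely lifetimes. The total Nelson–Aalen mass is $1$ if the observations coincide and $3/2$ otherwise, so its projection is constant although the statistic is not.

The proofs of the inequalities, however, use only that $(V_i,\xi_i)$ are i.i.d. with $V_i$ uniform. Suppose ties are broken by putting failures before censorings, and otherwise at random. The resulting $W$ does not depend on the randomization, and it satisfies the inequalities of Theorem 2 for arbitrary distributions.

(iv) The Kaplan–Meier estimate obeys no inequality like (a), even for continuous distributions and fixed $n\ge2$. Let $T_i\in(1,2)$, and let $C_i<1$ with probability $\epsilon$ and $C_i>2$ otherwise. The estimate of $P(T>2)$ is then the indicator that every item is censored. Its variance is $\epsilon^n(1-\epsilon^n)$, while that of its projection is $n\epsilon^{2n-1}(1-\epsilon)$. The ratio is unbounded as $\epsilon\to0$.

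**5. Asymptotic equivalence.** The proof of asymptotic normality in TW passes from $\hat W$ to $W$ by showing that their variances are asymptotically equal. We can now say exactly when this step is available: the times at which the expected number at risk is of order one must carry a vanishing share of $\nu$.

THEOREM 3. *Let $n\to\infty$. The distributions and $\phi$ may depend on $n$, with $F$ continuous, $E\xi^2<\infty$ and $\operatorname{Var}W>0$ for each $n$. The following are equivalent:*

a) *$\operatorname{Var}\hat W/\operatorname{Var}W\to1$;*

b) *$ES/\operatorname{Var}W\to1$;*

c) *$\sigma_2^2/\sigma_1^2\to0$;*

d) *$\nu\{s:M^{-1}\le ns\le M\}/\sigma_1^2\to0$ for every $M>1$.*

PROOF. By Theorem 2(a) we may normalize so that $\sigma_1=1$, and then $1\le\operatorname{Var}W\le\kappa$. Each of (a) and (b) now implies (c), since $\sigma_2^2$ is at most $\operatorname{Var}W-1$ and at most $ES-\operatorname{Var}W$. Write $u=ns$. Two implications remain.

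(i) *Condition (d) implies (a) and (b).*

Fix $r\ge2$ and let $n\ge2r$. Then $a_r\le\min\{1,(r-1)!(2/u)^r\}$, and $a_1\ge(1+u)^{-1}$ by Jensen's inequality. Hence

$$\rho_r\le u^{r-1}(1+u)^2a_r^2\le C_r\min(u,u^{-1}).$$

By (d) and Theorem 1(a), $\sigma_r^2\to0$. Theorem 2(c) permits dominated convergence, so $\sum_{r\ge2}r\sigma_r^2\to0$. This gives both (a) and (b).

(ii) *Condition (c) implies (d).*

Fix $M'>M$, let $I=[1/M,M']$, and let $\|\cdot\|$ be the norm of $L^2(I,du)$. On $I$, the function $\rho_2a_1^2$ converges uniformly to the positive function $u(\int_0^1ve^{-uv}\,dv)^2$. So (c) and Lemma 1 give

$$\int_I\omega\,du\to0,\qquad \|g-g_2\|\to0.\tag{10}$$

Let $\beta=c_1/c_2$, $G_1=c_1(g_1-g)$ and $J=c_1(g_1-g_2)$. By the definition of $g_r$, the function $J$ is locally absolutely continuous, with

$$\frac{dJ}{du}=c_1(g-g_2)\frac{d\log\beta}{du}\quad\text{a.e.}$$

Lemma 2 implies $0<\tau\beta'\le\beta$, that is, $0<d\log\beta/du\le2/[u(1-s)]$. Thus $|dJ/du|\le2|g-g_2|/u$, and by (10) the oscillation of $J$ on $I$ tends to zero.

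Since $G_1=J+c_1(g_2-g)$, there are constants $j_n$ with $\|G_1-j_n\|\to0$. But $\|G_1\|^2\le\nu(0,1)=1$, so $\limsup j_n^2\le(M'-1/M)^{-1}$. Finally,

$$d\nu=[a_1^2\omega+(1-s)^{-2}G_1^2]\,du,$$

and therefore

$$\limsup\nu\{M^{-1}\le u\le M\}\le\frac{M}{M'-1/M}.$$

Let $M'\to\infty$. □

REMARK. Condition (d) can fail at a fixed point $x$ with an ordinary bandwidth. Let $K$ be the Cauchy density and let $T_i$ and $C_i$ be uniform on $(0,1)$. Fix $0<x<1$, and let $h\to0$ and $nh\to\infty$. Here $\omega(V)=K_h^2(x-X)/4$. We use the bounds

$$n^{-1}\le a_1\le\min(1,u^{-1}),\qquad |c_1'(s)|\le(ns^2)^{-1},$$

which follow from $c_1(s)=n^{-1}\sum_{k=1}^n(1-s)^k$.

Split $\xi$ according to whether $V$ is below or above $(1-F(x))/2$. The first part is uniformly $O(h)$, so its projection has variance $O(h^2)$. For the second part,

$$a_1|\xi|\le C|\xi|/n,\qquad a_1|g_1|\le Cn^{-1}(1-s)^{-1}\int_s^1|g|\,dt.$$

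By Hardy's inequality its projection has variance $O((nh)^{-1})$. On $M^{-1}\le u\le M$, the same bounds show that $a_1|\xi-g_1|=O(h)$ for the whole estimate. The term in $\omega$ supplies matching lower bounds, so

$$\sigma_1^2\asymp h^2+(nh)^{-1},\qquad \nu\{M^{-1}\le u\le M\}\asymp h^2.$$

The projection is therefore asymptotically exact if and only if $nh^3\to0$. For $h=n^{-1/5}$ it misses a fraction of the variance that stays bounded away from zero. By Theorem 2, that fraction never exceeds $1-1/\kappa\approx0.268$.
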